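\documentclass[12pt,a4paper]{article}
\usepackage{mathptmx,amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\um}{\underline{m}}
\newcommand{\uF}{\underline{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Sharp limits for the spectral analysis of large covariance and precision matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Functionals of the precision matrix can be read off from the reflexive generalized inverse of a singular sample covariance matrix, but this inverse is not observable. We determine how much the data themselves reveal, for normal samples with $p/n\to c$ and for every limiting population spectrum in a given interval. Two spectra are indistinguishable in total variation if their resolvent traces agree asymptotically outside a compact subset of an explicit planar set. For $c>1$ we deduce that the trace, the Frobenius norm and the log-determinant of the precision matrix have a polynomial local minimax rate, whose exponent is a harmonic measure of this set. For every $c>0$ we find the minimax error of estimating all eigenvalues, including its exact constant, both locally and globally.
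\end{abstract}

\section{Introduction}

Consider $n$ independent observations of a centred $p$-dimensional normal vector with covariance matrix $\bSigma_n$. They form the columns of
\begin{equation}\label{obs}
\bY_n=\bSigma_n^{1/2}\bX_n ,
\end{equation}
where the entries of $\bX_n$ are independent and standard normal. We let $c_n=p/n\to c\in(0,\infty)$. All that is known about $\bSigma_n$ is that its eigenvalues lie in a fixed interval $I=[a,b]$ with $0<a<b$.

For $c>1$ the sample covariance matrix $\bS_n=\frac1n\bY_n\bY_n'$ is singular. Bodnar and Parolya \cite{BP20} compared two substitutes for its inverse:
\begin{itemize}
\item the Moore-Penrose inverse $\bS_n^+$, which is a function of the data;
\item the reflexive inverse $\bS_n^-=\bSigma_n^{-1/2}(\frac1n\bX_n\bX_n')^+\bSigma_n^{-1/2}$, which is not.
\end{itemize}
They found that $\frac1p\|\bS_n^-\|_F^2$ is asymptotically equivalent to
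\begin{equation}\label{refl}
\frac{c_n^2-c_n+1}{c_n^2(c_n-1)^3}\Big(\frac1p\tr\bSigma_n^{-1}\Big)^2+\frac{1}{c_n^2(c_n-1)^2}\,\frac1p\|\bSigma_n^{-1}\|_F^2 .
\end{equation}
The moments of $\bS_n^+$, in contrast, involve the resolvent of $\bSigma_n$ at a negative point and not at zero (see also \cite{BP24}). Their stated aim was to assess the error caused by working with $\bS_n^+$. This requires estimating \eqref{refl} and leads to a more basic question: how accurately can the spectrum of $\bSigma_n^{-1}$ be recovered from the data by any method?

Consistent estimators of the population spectrum are available (see \cite{EK08,LW15}), and error bounds based on moments are given in \cite{KV17}. Deitmar \cite{De25} attains the rate $n^{-1+\eps}$ for $\frac1p\tr f(\bSigma_n)$ when $f$ is holomorphic on a sufficiently large set. Quadratic forms of $\bSigma_n^{-1}$ with $p>n$ are treated in \cite{HLP26}. Known impossibility results concern finite rank perturbations of the identity \cite{OMH14}, the unnormalized log-determinant \cite{CLZ15}, and samples polynomially smaller than the dimension \cite{KV18}. To our knowledge, neither the exact asymptotic risk of spectrum estimation nor the optimal rate for \eqref{refl} near an arbitrary given spectrum has been determined.

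We settle both questions. If the eigenvalue distribution of $\bSigma_n$ tends to $H$, the answers depend on the set
\begin{equation}\label{D}
D=\{u\in\C:\Phi(u)>1\},\qquad \Phi(u)=c\int\frac{\tau^2\,dH(\tau)}{|u-\tau|^2}.
\end{equation}
Outside $D$ the function $\frac1p\tr(u\bI-\bSigma_n)^{-1}$ can be estimated at the rate $1/n$. Since $\Phi(0)=c$, the point that describes the precision matrix lies in $D$ exactly when $c>1$. Let $\omega(u)$ be the probability that a planar Brownian motion started at $u$ reaches $\C\setminus D$ before it hits $I$, and let $\kappa$ be the normal derivative of $\omega$ on $I$. We prove that the smallest achievable errors near $H$ are
\[
n^{-\omega(0)+o(1)}\qquad\text{and}\qquad \frac{1}{\log n}\Big(\frac\pi2\int\frac{dH(\tau)}{\kappa(\tau)}+o(1)\Big).
\]
The first applies to \eqref{refl} and related functionals. The second is the mean absolute error of the estimated eigenvalues.

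The main step is a criterion for two spectra to be indistinguishable. It holds at every $H$ and allows all $p$ eigenvalues to differ. Its proof combines the central limit theorem of \cite{BS04} with two ideas from the study of local universality: the coupling of Dyson Brownian motions \cite{BEYY16}, and the transport of an observable along characteristics \cite{Bo22,HL19}. The use of harmonic measure in analytic continuation is classical (see \cite{Tr20}). The pairing of moment matching with best approximation follows \cite{LNS99,CL11}.

Section 2 contains the criterion. Section 3 derives the optimal errors from it. Section 4 evaluates them near the identity matrix, and Section 5 concludes.

\section{Asymptotic properties of the sample eigenvalues}

Let $H_n$ be the empirical distribution function (e.d.f.) of the eigenvalues of $\bSigma_n$, and put
\[
\hat m_n(z)=\tfrac1n\tr\big(\tfrac1n\bY_n'\bY_n-z\bI\big)^{-1},\qquad z\in\C^+=\{z:\Im z>0\}.
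\]
The letter $C$ denotes positive constants that do not depend on $n$, and inequalities are claimed for large $n$.

For a distribution $G$ on an interval $[a',b']\subset(0,\infty)$ define
\[
z_G(u)=u\Big(1+c_n\int\frac{\tau\,dG(\tau)}{u-\tau}\Big).
\]
For $z\in\C^+$ the Marchenko-Pastur equation $z_G(u)=z$ has exactly one solution $u_G(z)\in\C^+$, and $\um_G=-1/u_G$ is the Stieltjes transform of a distribution $\uF_G$ (see \cite{SB95}). Let $J_G$ be the support of $\uF_G$ without the origin. It is contained in $[a'(1-\sqrt{c_n})^2,b'(1+\sqrt{c_n})^2]$. By \cite{SC95}, a real $x\neq0$ lies outside $J_G$ if and only if $x=z_G(u)$ for a real $u$ outside the support of $G$ with $z_G'(u)>0$. Direct computation gives
\begin{align}
\Im z_G(u)&=\Im u\,\Big(1-c_n\int\frac{\tau^2dG(\tau)}{|u-\tau|^2}\Big),\label{im}\\
z_G(u)-z_{G'}(u)&=c_nu^2\int\frac{d(G-G')(\tau)}{u-\tau}.\label{diff}
\end{align}

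Let $H$ be a distribution on $I$ and put $\Omega=\{u\notin\R:\Phi(u)<1\}$. We need three properties of \eqref{D}.
\begin{enumerate}[(D1)]
\item $D$ is open and bounded, and $\Phi(x+iy)$ is even in $y$ and strictly decreasing in $|y|$. Hence every component of $D$ is simply connected and meets $\R$ in an interval. Every point outside $D$ is the end point of a vertical ray in $\Omega$.
\item $H(D)=1$. Indeed, any finite measure $\mu$ on $\R$ satisfies $\int(x-\tau)^{-2}d\mu(\tau)=\infty$ for $\mu$-almost all $x$.
\item If $K\subset D$ is compact, there is $\eps>0$ such that $\Phi\geq1+\eps$ on $K$, and this remains true when $cH$ is replaced by any weakly close measure on $I$. To see this, replace $|u-\tau|^2$ by $|u-\tau|^2+\eps'$, let $\eps'\downarrow0$ and use compactness.
\end{enumerate}
We compare Stieltjes transforms in the norm
\[
\|m\|_*=\iint_{\C^+}|m(x+iy)|\,y^5e^{-|x+iy|}\,dx\,dy .
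\]

\begin{lemma}\label{static}
The following holds uniformly over all $\bSigma_n$ with eigenvalues in $[a/2,b]$.
\begin{enumerate}[(i)]
\item $\big(E|\hat m_n(z)-\um_{H_n}(z)|^2\big)^{1/2}\leq C(1+|z|)^4n^{-1}(\Im z)^{-5}$. In particular, $E\|\hat m_n-\um_{H_n}\|_*\leq C/n$.
\item If $c\neq1$, then with probability $1-O(1/n)$ all nonzero eigenvalues of $\bS_n$ are within $n^{-1/5}$ of $J_{H_n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use \cite[Theorems 2.8 and 2.10]{BBH23}. Let $\bZ=\sum_kg_k\mathbf{A}_k$ be a symmetric $d\times d$ matrix with independent standard normal $g_k$. Let $\bZ_{\rm free}$ be obtained by replacing the $g_k$ with free semicircular variables. Put $\sigma^2=\|E\bZ^2\|$ and let $v^2$ be the norm of the covariance matrix of the entries of $\bZ$. Then the expected resolvents of $\bZ$ and $\bZ_{\rm free}$ at $w\in\C^+$ differ in norm by at most $C\sigma^2v^2(\Im w)^{-5}$. Moreover, with probability at least $1-e^{-t^2}$ the spectrum of $\bZ$ is within $C\{\sqrt{\sigma v}(\log d)^{3/4}+vt\}$ of that of $\bZ_{\rm free}$.

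Take $\bZ=n^{-1/2}\big(\begin{smallmatrix}0&\bY_n\\ \bY_n'&0\end{smallmatrix}\big)$, for which $\sigma\leq C$ and $v\leq Cn^{-1/2}$. The Dyson equation of $\bZ_{\rm free}$ is the Marchenko-Pastur equation. Thus the lower right block of its expected resolvent is $w\,\um_{H_n}(w^2)\bI$, and its nonzero spectrum is $\pm\sqrt{J_{H_n}}$. With $w=\sqrt z$ we have $\Im w\geq\Im z/(2|z|^{1/2})$, which bounds the bias in (i). The variance is bounded by the Gaussian Poincar\'e inequality, since $\hat m_n(z)$ is Lipschitz in $\bX_n$ with constant $C|z|^{1/2}n^{-1}(\Im z)^{-2}$. For (ii) take $t^2=\log n$ and note that the singular values of $n^{-1/2}\bX_n$ exceed $|1-\sqrt c|/2$ except with exponentially small probability \cite{DS01}.
\end{proof}

\begin{lemma}\label{visible}
Let $H_n\to H$ weakly and let $G_n$ be any distributions on $I$. Then, uniformly on compact subsets of $\Omega$,
\[
\Big|\int\frac{d(H_n-G_n)(\tau)}{u-\tau}\Big|\leq C\|\um_{H_n}-\um_{G_n}\|_* .
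\]
\end{lemma}

\begin{proof}
Denote the norm by $r_n$ and assume $\Im u>0$. By \eqref{im}, $z=z_{H_n}(u)$ stays in a compact subset of $\C^+$, and $u=u_{H_n}(z)$. On this set both Stieltjes transforms are bounded away from zero, and they differ by $O(r_n)$ by the mean value property. Hence $u'=u_{G_n}(z)$ equals $u+O(r_n)$, and $\Im u'\geq\Im z$. It follows that $z_{H_n}(u)-z_{G_n}(u)=z_{G_n}(u')-z_{G_n}(u)=O(r_n)$. Now apply \eqref{diff}.
\end{proof}

Theorem \ref{th1} shows that the sample eigenvalues contain essentially no information beyond that in Lemma \ref{visible}. The traces in its statement are not normalized.

\begin{theorem}\label{th1}
Let $\bSigma_n$ and $\bSigma_n^\circ$ have eigenvalues in $I$, let $p/n\to c\in(0,\infty)$ and let $H_n\to H$ weakly. Put
\[
\Delta_n(u)=\tr(u\bI-\bSigma_n)^{-1}-\tr(u\bI-\bSigma_n^\circ)^{-1}.
\]
Let $V_n$ be the total variation distance between the joint laws of the eigenvalues of $\bS_n$ under $\bSigma_n$ and under $\bSigma_n^\circ$.
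\begin{enumerate}[(i)]
\item If the rational functions $\Delta_n$ tend to zero uniformly outside a compact set $K\subset D$, then $V_n\to0$.
\item If $|\Delta_n(u)|\to\infty$ for some $u\in\Omega$, then $V_n\to1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Quantities that belong to $\bSigma_n^\circ$ carry the superscript $\circ$. In case (ii), Lemma \ref{visible} gives $n\|\um_{H_n}-\um_{H_n^\circ}\|_*\to\infty$. By Lemma \ref{static}(i), choosing the transform closer to $\hat m_n$ is then a consistent test.

In case (i) we also have $H_n^\circ\to H$. We remove a little white noise from the data and couple the two spectra so that their linear statistics agree. We then show that restoring the noise brings the individual eigenvalues together.

\medskip\noindent\emph{Step 1: reduction.}
Let $\tau_1,\dots,\tau_p$ be the eigenvalues of $\bSigma_n$. The matrix $\bY_n'\bY_n$ is distributed as $\sum_i\tau_i\mathbf{x}_i\mathbf{x}_i'$ with independent standard normal $\mathbf{x}_i\in\R^n$. Its law is orthogonally invariant, so $V_n$ is also the distance between the two laws of $\bY_n'\bY_n$. Therefore $V_n$ cannot decrease if we add observations or delete eigenvalues common to $\bSigma_n$ and $\bSigma_n^\circ$. By adding a small fraction of observations and using (D3), we may assume $c\neq1$.

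The eigenvalues outside $K$ are common, because $\Delta_n$ has no poles there. Cover $I$ by a grid of closed cells of length $h$ whose end points are not atoms of $H$. Keep a cell if it meets $K$ or has $H$-mass at least $2h^2/(ca^2)$. Delete the eigenvalues that lie in no kept cell; their limiting fraction is $O(h)$. For small $h$ the new ratio differs from one, and the new set $D$ contains $K$ and all kept cells. For $K$ and the cells meeting it this follows from (D3), and for the other cells from their own mass.

After enlarging $K$ within $D$, we may thus assume that $K$ is a finite union of closed discs and that all $\tau_i,\tau_i^\circ$ have distance at least $1/C$ from $\C\setminus K$.

\medskip\noindent\emph{Step 2: the deterministic flow.}
Let $\delta\in(0,a/6)$ and $t_0=-3\delta$. For $t\in[t_0,0]$ write $m_t,F_t,J_t$ for the quantities $\um_G,\uF_G,J_G$ that belong to $\bSigma_n+t\bI$. Put
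\[
z_t(u)=(u+t)\Big(1+\frac1n\sum_i\frac{\tau_i+t}{u-\tau_i}\Big),\qquad
\Phi_t(u)=\frac1n\sum_i\frac{(\tau_i+t)^2}{|u-\tau_i|^2}.
\]
The solution of $z_t(u)=z$ in $\C^+$ is $u_t(z)=-1/m_t(z)-t$. We have $\Im z_t(u)=(1-\Phi_t(u))\Im u$ and
\begin{equation}\label{mono}
\Phi_t\geq\big(1+(t-r)/b\big)^2\,\Phi_r\qquad(r\leq t).
\end{equation}
By (D3) we can take $\delta$ so small that $\Phi_t,\Phi_t^\circ>1$ on $K$ for all $t$. Then $u_t(z)$ and $u_t^\circ(z)$ lie outside $K$ and within distance $C$ of $z$. In the rest of this step $z$ ranges over a bounded subset of $\C^+$.

By \eqref{diff} and the hypothesis, $z_t(u_t^\circ(z))=z+o(1/n)$. If $\Im z\geq1/n$, uniqueness of the solution gives $m_t^\circ(z)=m_t(z+o(1/n))$. Hence
\begin{equation}\label{close}
n|m_t(z)-m_t^\circ(z)|\leq o(1)(\Im z)^{-2}.
\end{equation}
For $\Im z<1/n$ this holds trivially with $2$ in place of $o(1)$.

Next let $\psi_t(z)=1-\Phi_t(u_t(z))$, so that $\Im m_t(z)/\Im z=|u_t(z)+t|^{-2}\psi_t(z)^{-1}$. Outside $K$ we have $|\nabla\Phi_t|\leq C$ and $|z_t'|\geq1-\Phi_t$. Thus $|\nabla\psi_t|\leq C/\psi_t$, that is, $\psi_t^2$ is Lipschitz. For $x$ in a dense subset of $J_t$ we have $\Im m_t(x+iy)/y\to\infty$ as $y\downarrow0$, by the fact used in (D2). Since $|z|\leq C|u_t(z)+t|$, this forces $\psi_t(x+iy)\to0$. Consequently
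\begin{equation}\label{edge}
\psi_t(z)\leq C\dist(z,J_t)^{1/2},\qquad \frac{\Im m_t(z)}{\Im z}\geq C^{-1}\dist(z,J_t)^{-1/2}.
\end{equation}
For $x\in J_t$ and $z=x+iy$ the ratio in \eqref{edge} is at most $y^{-2}F_t([x-\ell,x+\ell])+\ell^{-2}$. Taking for $y$ a small multiple of $\ell^4$ yields
\begin{equation}\label{mass}
F_t([x-\ell,x+\ell])\geq\ell^6/C\qquad(x\in J_t,\ 0<\ell\leq1).
\end{equation}
The same bounds hold for the second matrix.

We claim that, for a suitable $\delta$, there is a constant $\rho>0$ such that
\begin{enumerate}[(a)]
\item $\dist\big(z_{t_0}(u_t(z)),J_{t_0}\big)\geq\rho$ for all $t\geq-2\delta$;
\item every bounded component of $\R\setminus J_{t_0}$ is longer than $2\rho$.
\end{enumerate}
For (a), \eqref{mono} gives $\Phi_{t_0}(u_t(z))\leq(1+\delta/b)^{-2}$, and the first bound in \eqref{edge} applies.

For (b), consider the finitely many components of $\R\setminus K$. On each of them $\Phi_{t_0}$ is convex and converges uniformly as $n\to\infty$. By \eqref{mono}, the infimum of the limit equals one for at most one value of $\delta$, and we avoid these values. On each component the interval $\{\Phi_{t_0}<1\}$ is then either empty or contains a fixed interval on which $z_{t_0}'=1-\Phi_{t_0}\geq1/C$. Now (b) follows from the description of the support recalled above.

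\medskip\noindent\emph{Step 3: a coupling at time $t_0$.}
Let $N=\min(p,n)$. Let $\lambda_1<\dots<\lambda_N$ be the nonzero sample eigenvalues under $\bSigma_n+t_0\bI$, and put
\[
s_i=\sqrt{\lambda_i},\qquad v_i=s_i-s_i^\circ,\qquad
f(z)=\sum_{i=1}^N\big\{\log(z-\lambda_i)-\log(z-\lambda_i^\circ)\big\}.
\]
It is enough to prove (i) along a further subsequence of any subsequence. So we assume that $J_{t_0}$ converges in the Hausdorff metric to a set $J$. We construct a coupling and numbers $\eps_n\to0$, $\eps_n\geq1/\log n$, such that the event $\mathcal E$ defined by
\begin{equation}\label{start}
\max_i|v_i|\leq n^{-1/200},\qquad |\Im f(z)|\leq\eps_n\Im z\quad\text{whenever }\dist(z,J_{t_0})\geq\rho
\end{equation}
has probability tending to one. Statements about eigenvalues in this step hold with such probability.

Convolution with the Cauchy density of scale $y$ moves a distribution by $O(\sqrt y)$ in the L\'evy metric. Take $y=n^{-1/10}$ and use Lemma \ref{static} and \eqref{close}. It follows that $F_{t_0}$, $F_{t_0}^\circ$ and the two e.d.f.s of $\frac1n\bY_n'\bY_n$ are within L\'evy distance $Cn^{-1/20}$ of each other. Put $\ell=n^{-1/150}$, so that $\ell^6\gg n^{-1/20}$. By \eqref{mass} and Lemma \ref{static}(ii), all $\lambda_i$ and $\lambda_i^\circ$ are within $3\ell$ of $J_{t_0}$.

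Let $(w_j)$ be dense in $\C^+$. By \cite[Theorem 1.1]{BS04}, any finitely many of the variables $n\{\hat m_n(w_j)-m_{t_0}(w_j)\}$ are jointly asymptotically normal. The limit depends only on $c$ and on the limiting population spectrum, so it is the same for both matrices. The Prokhorov distance between the two laws on $\C^{\mathbb N}$ therefore tends to zero. By Strassen's theorem and \eqref{close}, we can couple the eigenvalues so that $f'(w_j)\to0$ in probability for every $j$.

The function $f'$ is rational, and its poles approach $J$. On bounded sets $E|f'(z)|\leq C|\Im z|^{-5}$, so the area integral of $|f'|^{1/6}$ is bounded in probability. Away from the poles $|f'|^{1/6}$ is subharmonic. Hence the supremum of $|f'|$ on any compact subset of $\C\setminus J$ is bounded in probability. By Cauchy's estimate and the density of $(w_j)$, it tends to zero in probability. Since $f'(z)=O(z^{-2})$ at infinity, the maximum principle gives
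\[
\sup\big\{(1+|z|^2)|f'(z)|:\dist(z,J_{t_0})\geq\rho/2\big\}\to0\quad\text{in probability}.
\]
Integration along vertical rays from $i\infty$ shows that $f\to0$ uniformly on the upper half of this set. At a real point $x$ of the set,
\[
\Im f(x)=\pi\big(\#\{i:\lambda_i>x\}-\#\{i:\lambda_i^\circ>x\}\big),
\]
so the two counts agree and $\Im f(x)=0$. The second part of \eqref{start} is now immediate for $\Im z\geq\rho/2$. For $\Im z<\rho/2$ it follows by integrating $f'$ upwards from $\Re z$.

For the first part suppose, say, that $\lambda_i^\circ-\lambda_i>8\ell$. The L\'evy bounds show that $[\lambda_i+3\ell,\lambda_i^\circ-3\ell]$ has $F_{t_0}$-mass $O(n^{-1/20})$. By \eqref{mass}, $[\lambda_i+4\ell,\lambda_i^\circ-4\ell]$ lies in a component of $\R\setminus J_{t_0}$. This component is contained in $[\lambda_i-3\ell,\lambda_i^\circ+3\ell]$. By (b), its midpoint has distance at least $\rho$ from $J_{t_0}$ and lies between $\lambda_i$ and $\lambda_i^\circ$. The two counts differ there, which is a contradiction. The eigenvalues are bounded away from zero, so \eqref{start} is proved.

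\medskip\noindent\emph{Step 4: transport along characteristics.}
Add independent Brownian motions, started at time $t_0$, to the entries of the data matrix. At time $t$ its columns have covariance matrix $\bSigma_n+t\bI$. The square roots of the sample eigenvalues solve
\[
ds_i=\frac{dB_i}{\sqrt n}+\frac1{2n}\Big\{\frac{|p-n|}{s_i}+\sum_{j\neq i}\Big(\frac1{s_i-s_j}+\frac1{s_i+s_j}\Big)\Big\}dt .
\]
This system has a unique strong solution, whose coordinates stay positive and distinct \cite{Br89,GM13}. We start from the coupling of Step 3 and drive $s$ and $s^\circ$ by the same $B_i$, independent of the initial values. Then
\begin{equation}\label{vdot}
\dot v_i=-\frac{|p-n|\,v_i}{2ns_is_i^\circ}-\frac1{2n}\sum_{j\neq i}\Big\{\frac{v_i-v_j}{(s_i-s_j)(s_i^\circ-s_j^\circ)}+\frac{v_i+v_j}{(s_i+s_j)(s_i^\circ+s_j^\circ)}\Big\}.
\end{equation}
All denominators are positive, so $\bar v(t)=\max_i|v_i(t)|$ is nonincreasing.

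Write $f_t$ and $\hat m_t$ for $f$ and $\hat m_n$ at time $t$. It\^o's formula gives
\[
d\sum_i\log(z-\lambda_i)=-\Big\{nz\hat m_t^2-(p-n)\hat m_t+\frac1n\sum_i\frac{s_i^2}{(z-s_i^2)^2}\Big\}dt-\frac2{\sqrt n}\sum_i\frac{s_i\,dB_i}{z-s_i^2}.
\]
Put $\eta=(\log n)^{-3}$. Fix $t\in[-2\delta,-\delta]$ and $z$ in a bounded set with $\Im z\geq\eta/2$. For $r\in[t_0,t]$ let $\zeta_r=z_r(u_t(z))$. This path is deterministic and bounded. It ends at $z$, and $\Im\zeta_r\geq\Im z$ by \eqref{mono}. Differentiation gives $\dot\zeta_r=c_n-1-2\zeta_rm_r(\zeta_r)$. The leading terms therefore cancel along the path:
\[
d\{f_r(\zeta_r)\}=n\zeta_r\big\{(\hat m_r^\circ-m_r)^2-(\hat m_r-m_r)^2\big\}(\zeta_r)\,dr+O(\bar v\eta^{-3})\,dr+dM_r .
\]
Here $M$ is a martingale whose quadratic variation grows at rate at most $C\bar v^2\eta^{-4}$. By Lemma \ref{static}(i) and \eqref{close}, the first term has expected modulus at most $Cn^{-1}\eta^{-10}$. Hence $e_t(z)=f_t(z)-f_{t_0}(\zeta_{t_0})$ satisfies
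\[
E\big(|e_t(z)|;\mathcal E\big)\leq Cn^{-1/200}\eta^{-10}.
\]
Both $e_t$ and $\hat m_t-m_t$ are analytic in $z$. By the mean value property, their bounds extend to suprema over a segment $\{x+i\eta:|x|\leq C\}$, at the cost of a factor $C\eta^{-2}$.

By (a), the second bound in \eqref{start} applies at $\zeta_{t_0}$. Also $\Im\zeta_{t_0}\leq\Im u_t(z)\leq C\Im m_t(z)$ and $\Im m_t(z)\geq\eta/C$. Thus, with probability tending to one uniformly in $t$,
\begin{equation}\label{good}
|\Im f_t(z)|\leq C\eps_n\Im m_t(z),\qquad|\hat m_t(z)-m_t(z)|\leq n^{-1/2}
\end{equation}
on the whole segment. Call $t$ good if \eqref{good} and the conclusion of Lemma \ref{static}(ii) hold at time $t$. By Fubini's theorem, with probability tending to one $\mathcal E$ occurs and the good times in $[-2\delta,-\delta]$ have measure at least $\delta/2$.

\medskip\noindent\emph{Step 5: contraction.}
On this event let $t$ be good, let $|v_i|=\bar v$ and put $z=\lambda_i+i\eta$. Then
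\[
\Im f_t(z)=\sum_jk_jv_j ,
\]
where $k_j$ is the average of $2s\eta/|z-s^2|^2$ over $s$ between $s_j^\circ$ and $s_j$. We have $\bar v\ll\eta$ and $1/C\leq s_j\leq C$. Hence $k_j$ is of exact order $\eta/|z-\lambda_j|^2$, and $(s_i-s_j)(s_i^\circ-s_j^\circ)\leq C|z-\lambda_j|^2$. At the index $i$ no term of \eqref{vdot} has the sign of $v_i$. So, for almost all good $t$,
\[
\frac{d\bar v}{dt}\leq-\frac1{Cn\eta}\Big(\bar v\sum_jk_j-|\Im f_t(z)|\Big).
\]
By \eqref{edge}, $\Im m_t(z)\geq\eta^{1/2}/C$, while zero eigenvalues contribute only $O(\eta)$ to $\Im\hat m_t(z)$. Therefore \eqref{good} gives $\sum_jk_j\geq n\Im m_t(z)/C$. As long as $\bar v$ exceeds a large multiple of $\eps_n/n$, we obtain
\[
\frac{d\bar v}{dt}\leq-C^{-1}\eta^{-1/2}\,\bar v=-C^{-1}(\log n)^{3/2}\,\bar v .
\]
Since $\bar v$ never increases, it follows that $\bar v(-\delta)\leq C\eps_n/n$.

Given $s(-\delta)$, the singular values of the data at time $0$ are distributed as those of $\sqrt n\,\mathbf{A}+\sqrt\delta\,\bX$. Here $\mathbf{A}$ is the $p\times n$ matrix with diagonal $s(-\delta)$ and $\bX$ is standard normal. The total variation distance between this normal law and its counterpart is at most $(n\sum_iv_i^2/\delta)^{1/2}\leq C\eps_n$. Averaging over the coupling gives $V_n\to0$.
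\end{proof}

If the eigenvectors of $\bSigma_n$ are drawn from the Haar measure, the law of $\bY_n$ is orthogonally invariant on both sides. Then $V_n$ is also the distance between the two laws of the full data matrix. Theorem \ref{th1}(i) therefore limits every estimator of a spectral quantity, including those that use the sample eigenvectors.

\section{Quantification of the estimation error}

Let $\phi\in C^1(I)$ have a nonvanishing derivative. For distribution functions on $I$ consider the loss
\[
L_\phi(G,G')=\int_I|\phi'(x)|\,|G(x)-G'(x)|\,dx .
\]
For two ordered lists of eigenvalues it equals $\frac1p\sum_i|\phi(\tau_i)-\phi(\tau_i')|$. So $\phi(x)=x$ corresponds to the covariance matrix and $\phi(x)=1/x$ to the precision matrix. Replacing a distribution by $p$ of its quantiles changes the loss by $O(1/p)$. Let $\mathcal U_n(\eps)$ be the set of all $\bSigma_n$ with eigenvalues in $I$ and $\int|H_n-H|\,dx\leq\eps$.

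We use minimum distance estimators, in the spirit of \cite{EK08,LW15}. Let $\hat H_n$ minimize $\|\hat m_n-\um_G\|_*$ over the distributions $G$ on $I$, and put
\[
\mathcal C_n=\big\{G:\|\hat m_n-\um_G\|_*\leq n^{-1}\log^2n\big\}.
\]
Let $\check H_n$ minimize $\sup_{G\in\mathcal C_n}L_\phi(\cdot,G)$ over the distributions on $I$, with $\check H_n=\hat H_n$ if $\mathcal C_n$ is empty. Both estimators use the data only through the eigenvalues of $\bS_n^+$, and neither involves $H$. By Lemma \ref{static}(i),
\begin{equation}\label{cover}
P(H_n\notin\mathcal C_n)\leq C/\log^2n .
\end{equation}
When $H_n\in\mathcal C_n$, we have $\hat H_n\in\mathcal C_n\subset\mathcal B_n$ with the nonrandom set
\[
\mathcal B_n=\big\{G:\|\um_{H_n}-\um_G\|_*\leq2n^{-1}\log^2n\big\}.
\]

The function $\omega$ of the introduction is harmonic on $D\setminus I$ and equals one outside $D\cup I$. By (D1) it is continuous and positive on $\C\setminus I$. For $x\in I$ define
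\[
\kappa(x)=\liminf_{x'\to x,\ y\downarrow0}\ \omega(x'+iy)/y .
\]
This function is lower semicontinuous. By reflection, it is the finite normal derivative of $\omega$ on $D\cap(a,b)$. Comparing $D$ with a large ellipse with foci $a,b$ shows that $\kappa$ is bounded away from zero, uniformly in $H$, and that $\kappa(a)=\kappa(b)=\infty$.

The next lemma is the basis of the upper bounds.

\begin{lemma}\label{cont}
Let $H_n\to H$ weakly and put $g_G(u)=\int(u-\tau)^{-1}d(H_n-G)(\tau)$. Then
\[
|g_G(u)|\leq n^{-\omega(u)+o(1)}
\]
uniformly in $G\in\mathcal B_n$ and uniformly on compact subsets of $\C\setminus I$.
\end{lemma}

\begin{proof}
Take any $G_n\in\mathcal B_n$. The functions $\log|g_{G_n}|/\log n$ are subharmonic on $\C\setminus I$, and $|g_{G_n}(u)|\leq2/\dist(u,I)$. Hence the upper semicontinuous regularization $w$ of their upper limit is subharmonic and nonpositive \cite[Theorem 3.4.3]{Ra95}. By Lemma \ref{visible}, $w\leq-1$ on $\Omega$. A ray is not thin at its end point \cite[Theorem 3.8.3]{Ra95}, so (D1) gives $w\leq-1$ everywhere outside $D\cup I$. The two-constant theorem \cite[Theorem 4.3.7]{Ra95} now yields $w\leq-\omega$. Since $\omega$ is continuous, Hartogs' lemma gives the local uniformity.
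\end{proof}

For the lower bounds we match moments in a conformal coordinate. Let $D'$ be a component of $D$ and let $I'\subset D'\cap(a,b)$ be a compact interval. Denote by $E_R$ the interior of the ellipse with foci $\pm1$ whose semi-axes add up to $R$. Choose $R$ so that the hyperbolic length of $[-1,1]$ in $E_R$ equals that of $I'$ in $D'$. By symmetry there is then a conformal map $\Gamma:E_R\to D'$ that is real and increasing on the real axis and takes $[-1,1]$ onto $I'$.

Put $x(\theta)=\Gamma(\cos\theta)$. Let $\omega_{I'}$ and $\kappa_{I'}$ be defined as $\omega$ and $\kappa$, with $I'$ in place of $I$. Conformal invariance gives
\begin{equation}\label{conf}
\omega_{I'}\big(\Gamma(\cos(\theta+ir))\big)=\frac{r}{\log R}\quad(0<r<\log R),\qquad\frac1{\kappa_{I'}(x(\theta))}=|x'(\theta)|\log R .
\end{equation}
As $I'$ increases to $D'\cap(a,b)$, we have $\omega_{I'}\downarrow\omega$ on $D'\setminus I$. By reflection, $\kappa_{I'}\downarrow\kappa$ on $D'\cap(a,b)$.

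Fix $\gamma>0$ and let $k=\lceil(1+\gamma)\log n/\log R\rceil$. Let $q$ be a strictly positive cosine polynomial with $\int_0^\pi q=1$. Let $\chi$ be smooth, strictly positive, even and $2\pi$-periodic with mean one. For large $n$,
\[
q_n(\theta)=q(\theta)\chi(k\theta),\qquad q_n^\circ(\theta)=q(\theta)\chi(k\theta+\pi)
\]
are probability densities on $[0,\pi]$. For an integer $\nu\in[\sqrt p,p]$ let $\theta_l$ and $\theta_l^\circ$, $l\leq\nu$, be their quantiles of order $(l-\frac12)/\nu$. We call $\{x(\theta_l)\}$ and $\{x(\theta_l^\circ)\}$ a \emph{matched pair} of size $\nu$.

\begin{lemma}\label{pair}
For $h\in C^2(I')$ a matched pair satisfies
\begin{equation}\label{mid}
\sum_l\big\{h(x(\theta_l))-h(x(\theta_l^\circ))\big\}=\nu\int_0^\pi h(x(\theta))(q_n-q_n^\circ)(\theta)\,d\theta+O\big(k\|h\|_{C^2}/\nu\big).
\end{equation}
For $h(x)=(u-x)^{-1}$ this sum tends to zero uniformly in $u$ outside a compact set $K\subset D'$ that depends only on $D'$, $I'$ and $\gamma$.
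\end{lemma}

\begin{proof}
The two quantile functions have first derivative $O(1)$ and second derivative $O(k)$. So \eqref{mid} is the error bound for the midpoint rule.

Choose $R^{1/(1+\gamma)}<R_1<R_2<R$ and put $K=\Gamma(\overline{E_{R_2}})$. For $u\notin K$ the function $(u-\Gamma)^{-1}$ is analytic and uniformly bounded on $E_{R_1}$. Hence the $j$th cosine coefficient of $h(x(\theta))$ is $O(R_1^{-j})$. The function $q_n-q_n^\circ$ is bounded and orthogonal to $\cos j\theta$ for $j<k-\deg q$. The sum is therefore $O(pR_1^{-k}+k/\nu)=o(1)$.
\end{proof}

We can now answer the question about the precision matrix.

\begin{theorem}\label{th2}
Let $c>1$ and let $H$ be any distribution on $I$. Let $T(H_n)$ be $\frac1p\log\det\bSigma_n$, or $\frac1p\tr\bSigma_n^{-j}$ for a fixed integer $j\geq1$, or the quantity \eqref{refl}. Then $0<\omega(0)<1$, and
\begin{enumerate}[(i)]
\item for every $\alpha<\omega(0)$,
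\[
\lim_{\eps\to0}\limsup_{n\to\infty}\sup_{\bSigma_n\in\mathcal U_n(\eps)}P\big(|T(\hat H_n)-T(H_n)|>n^{-\alpha}\big)=0;
\]
\item for every $\alpha>\omega(0)$ and $\eps>0$, with the infimum taken over all estimators based on $\bY_n$,
\[
\liminf_{n\to\infty}\ \inf_{\hat T}\sup_{\bSigma_n\in\mathcal U_n(\eps)}P\big(|\hat T-T(H_n)|>n^{-\alpha}\big)\geq\tfrac12 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
On $[0,a]$ we have $\Phi\geq c>1$. So the component $D'$ that contains $0$ meets $(a,b)$, and $0<\omega(0)<1$.

(i) By a diagonal argument it suffices to treat sequences with $H_n\to H$. By \eqref{cover} it suffices to bound $T(G)-T(H_n)$ for $G\in\mathcal B_n$. We have
\[
\int\tau^{-j}d(H_n-G)=-\frac{g_G^{(j-1)}(0)}{(j-1)!},\qquad\int\log\tau\,d(H_n-G)=\int_{-\infty}^0g_G(u)\,du .
\]
Lemma \ref{cont} and Cauchy's estimate on small circles bound the first quantity by $n^{-\omega(0)+o(1)}$. This also covers \eqref{refl}. For the second, note that $\Phi$ increases on $(-\infty,0]$. Together with \eqref{conf}, this shows that $\omega\geq\omega(0)$ there. Outside a large circle the maximum principle gives $|g_G(u)|\leq n^{-1+o(1)}|u|^{-2}$. The same bound follows.

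(ii) Choose $I'$ and $\gamma$ with $(1+\gamma)\omega_{I'}(0)<\min(\alpha,1)$. Take a matched pair of size $\nu=\lfloor p/\log n\rfloor$ with $q=1/\pi$ and $\chi=1+\frac12\cos$, so that $q_n-q_n^\circ=\pi^{-1}\cos k\theta$. Complete both lists by the same $p-\nu$ quantiles of $H$. Both e.d.f.s tend to $H$, and $V_n\to0$ by Lemma \ref{pair} and Theorem \ref{th1}.

Write $\Gamma^{-1}(0)=-\cosh r$, so that $r=\omega_{I'}(0)\log R$ by \eqref{conf}. The function $\log\Gamma(y)-\log(y+\cosh r)$ is analytic on $E_R$. The only singularity of $\Gamma^{-j}$, the $j$th power of $1/\Gamma$, is a pole of order $j$ at $-\cosh r$. Analytic parts contribute $O(R_1^{-k})$ to the $k$th cosine coefficient, for every $R_1<R$. The singular parts are computed from
\[
\frac1\pi\int_0^\pi\cos k\theta\,\log(\cos\theta+\cosh r)\,d\theta=(-1)^{k+1}\frac{e^{-kr}}k
\]
and its derivatives with respect to $\cosh r$. By \eqref{mid}, $|\int\tau^{-j}d(H_n-H_n^\circ)|$ is thus of exact order $k^{j-1}e^{-kr}/\log n$. The logarithm corresponds to $j=0$. In \eqref{refl} the term with $j=2$ dominates.

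In all cases $|T(H_n)-T(H_n^\circ)|=n^{-(1+\gamma)\omega_{I'}(0)+o(1)}>2n^{-\alpha}$. With Haar distributed eigenvectors, the two error probabilities of any estimator add up to at least $1-V_n$.
\end{proof}

For the whole spectrum the error can be determined together with its constant.

\begin{theorem}\label{th3}
Let $c\in(0,\infty)$, let $H$ be any distribution on $I$ and put
\[
C_\phi(H)=\frac\pi2\int\frac{|\phi'(\tau)|}{\kappa(\tau)}\,dH(\tau).
\]
Then
\begin{enumerate}[(i)]
\item $\displaystyle\lim_{\eps\to0}\limsup_{n\to\infty}\ \log n\sup_{\bSigma_n\in\mathcal U_n(\eps)}E\,L_\phi(\check H_n,H_n)\leq C_\phi(H)$;
\item $\displaystyle\liminf_{n\to\infty}\ \log n\ \inf_{\hat G}\sup_{\bSigma_n\in\mathcal U_n(\eps)}E\,L_\phi(\hat G,H_n)\geq C_\phi(H)$ for every $\eps>0$, where the infimum is taken over all estimators based on $\bY_n$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Again let $H_n\to H$. By \eqref{cover} and the definition of $\check H_n$, it suffices to find a distribution within $(C_\phi(H)+o(1))/\log n$ of every $G\in\mathcal B_n$. This distribution may depend on $H$ and $H_n$.

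A classical result (see \cite{Va85}) provides a real entire function $A$ of exponential type one with $\int_\R|A(t)-1_{\{t\leq0\}}|\,dt=\pi/2$. Schwartz functions with Fourier support in $[-1,1]$ are $L^1$-dense among integrable functions with this property. So, given $\gamma>0$, we may assume that $A'$ is such a Schwartz function and that the integral is at most $\pi/2+\gamma$.

Take a continuous function $\beta$ on $I$ with $0<\beta<\kappa$. For $y\in I$ put $k_y=\beta(y)\log n$ and define the entire function
\[
h_y(u)=-\frac{k_y}{Z_y}\int_u^{+\infty}A'\big(k_y(w-y)\big)\,n^{-(w-y)^2}\,dw .
\]
The constant $Z_y$ is chosen so that $h_y(-\infty)=1$; it tends to one uniformly in $y$. On the real line $h_y$ is bounded. Since $|A'(w)|\leq Ce^{|\Im w|}$, vertical integration gives
\begin{equation}\label{growth}
|h_y(x+is)|\leq C+C\log n\cdot n^{\beta(y)|s|+s^2-(x-y)^2}\qquad(|s|\leq1).
\end{equation}

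By compactness and the definition of $\kappa$, there is $r\in(0,1)$ such that $\omega(x+is)\geq(\beta(y)+r)s$ whenever $y\in I$, $|x-y|\leq r$ and $0<s\leq r$. Fix $s\in(0,r)$ with $s\max\beta+s^2<r^2$. Integrate along the boundary of the rectangle $[a-2r,b+2r]\times[-s,s]$:
\[
\int h_y\,d(H_n-G)=\frac1{2\pi i}\oint h_y(u)g_G(u)\,du .
\]
Where $|\Re u-y|\leq r$, Lemma \ref{cont} and \eqref{growth} bound the integrand by $n^{s^2-rs+o(1)}$. Elsewhere $h_y$ is bounded and $\omega$ is bounded away from zero. The integral is therefore at most a negative power of $n$, uniformly in $y\in I$ and $G\in\mathcal B_n$.

Put $\bar H(y)=\int h_y\,dH_n$. It follows that
\[
L_\phi(\bar H,G)\leq\int\Big\{\int_I|\phi'(y)|\,\big|h_y(\tau)-1_{\{\tau\leq y\}}\big|\,dy\Big\}dG(\tau)+o(1/\log n).
\]
Substitute $y=\tau-t/\log n$. Then $h_y(\tau)\to A(\beta(\tau)t)$ uniformly in $\tau$, and $|h_y(\tau)-1_{\{\tau\leq y\}}|\leq C/(1+t^2)$. By dominated convergence the inner integral is at most
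\[
\Big(\frac\pi2+\gamma+o(1)\Big)\frac{|\phi'(\tau)|}{\beta(\tau)\log n},
\]
uniformly in $\tau$. By Lemma \ref{cont}, every sequence $G_n\in\mathcal B_n$ converges weakly to $H$. Hence
\[
\limsup_{n\to\infty}\ \log n\sup_{G\in\mathcal B_n}L_\phi(\bar H,G)\leq\Big(\frac\pi2+\gamma\Big)\int\frac{|\phi'|}{\beta}\,dH .
\]

The function $\bar H$ need not be monotone. Truncate it to $[0,1]$ and rearrange it increasingly with respect to the measure $|\phi'(y)|\,dy$. This yields a distribution function on $I$ and does not increase the distance to any $G$ (see, e.g., \cite{CFG09}). Finally let $\gamma\downarrow0$ and $\beta\uparrow\kappa$, which is possible because $\kappa$ is lower semicontinuous.

(ii) Fix $\gamma>0$. Choose finitely many components $D_j$ of $D$ and compact intervals $I_j\subset D_j\cap(a,b)$ with $H(I_j)>0$. By (D2), $\kappa(a)=\kappa(b)=\infty$ and monotone convergence, they can be chosen so that
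\begin{equation}\label{approx}
\frac\pi2\sum_j\int_{I_j}\frac{|\phi'|}{\kappa_{I_j}}\,dH\geq C_\phi(H)-\gamma .
\end{equation}
Let $K$ be the union of the corresponding compact sets from Lemma \ref{pair}.

In each $I_j$ place a matched pair of size $\lfloor pH(I_j)\rfloor$. Choose its polynomial $q$, by Fej\'er summation, so that the image of $q(\theta)d\theta$ under $x(\theta)$ is weakly close to $H$ conditioned on $I_j$. Complete both lists by common eigenvalues that approximate the rest of $H$. The two e.d.f.s have the same weak limit, and it is as close to $H$ as we wish. Since $K$ does not depend on $q$, (D3) shows that $K$ also lies in the set \eqref{D} of this limit. Thus both matrices belong to $\mathcal U_n(\eps)$, and $V_n\to0$ by Theorem \ref{th1}.

Let $X(t)=\int_0^t\{\chi(s)-\chi(s+\pi)\}\,ds$. This function is odd and periodic, so integration by parts gives
\[
\int_0^\theta(q_n-q_n^\circ)=\frac{q(\theta)X(k\theta)}k+O(k^{-2}).
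\]
Let $\xi$ be the mean of $|X|$ over a period. By \eqref{conf}, the contribution of $I_j$ to $L_\phi(H_n,H_n^\circ)$ is
\[
\frac{\xi+o(1)}k\,H(I_j)\int_0^\pi|\phi'(x(\theta))\,x'(\theta)|\,q(\theta)\,d\theta
=\frac{(\xi+o(1))H(I_j)}{(1+\gamma)\log n}\int_0^\pi\frac{|\phi'|}{\kappa_{I_j}}(x(\theta))\,q(\theta)\,d\theta .
\]
With Haar distributed eigenvectors, the triangle inequality shows that the larger of the two risks of any estimator is at least $\frac12(1-V_n)L_\phi(H_n,H_n^\circ)$. As $\chi$ concentrates at the multiples of $2\pi$, $X$ tends to $\pi$ on $(0,\pi)$, so $\xi\to\pi$. Letting the polynomials $q$ converge and using \eqref{approx}, we obtain the lower bound $(C_\phi(H)-\gamma)/(1+\gamma)$. Now let $\gamma\downarrow0$.
\end{proof}

The estimator $\check H_n$ does not depend on $H$, and every sequence of distributions on $I$ has a weakly convergent subsequence. This gives the global version of Theorem \ref{th3}.

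\begin{corollary}\label{cor}
For every $c\in(0,\infty)$,
\[
\lim_{n\to\infty}\ \log n\ \inf_{\hat G}\ \sup_{a\bI\preceq\bSigma_n\preceq b\bI}E\,L_\phi(\hat G,H_n)=\sup_HC_\phi(H)\in(0,\infty),
\]
where $H$ runs over the distributions on $I$. The limit is attained by $\check H_n$.
\end{corollary}

Theorem \ref{th2} also quantifies two observations of \cite{BP20}. The first is that little is lost by not knowing $\bS_n^-$ when $c$ is close to one. As $c\downarrow1$, the left end of $D$ approaches the origin, so $\omega(0)\to1$. The second is that $\|\bSigma_n^{-1}\|_F^2$ is hard to reach from $\bS_n^+$. For fixed $c>1$ the rate is always polynomially slower than $1/n$, and $\omega(0)\to0$ when the known bound $a$ decreases to zero with $H$ fixed.

\section{Numerical illustration}

Near the identity matrix both quantities have closed forms. Let $H$ be the point mass at one, and let $a<1$ and $b\geq1+\sqrt c$. Then $D$ is the disc with centre $1$ and radius $\sqrt c$. In the variable $x=(u-1)/\sqrt c$, the set $D\setminus I$ is the unit disc slit along $[-r,1]$, where
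\[
r=\min\big\{1,(1-a)/\sqrt c\big\}.
\]
For $r<1$ the map $w=\{(x+r)/(1+rx)\}^{1/2}$ takes it onto the upper half of the unit disc. For $r=1$ we take $w=x$ on the upper half. In both cases $\omega=\frac2\pi\arg\frac{1+w}{1-w}$. For $\phi(x)=x$ as well as for $\phi(x)=1/x$ this gives
\[
C_\phi(H)=\frac{\pi^2}4\,\frac{\sqrt{cr}}{1+r},\qquad
\omega(0)=\frac4\pi\arctan\sqrt{\frac{a\sqrt c}{c-1+a}}\quad(c>1).
\]
In particular, if $I$ contains $[1-\sqrt c,1+\sqrt c]$, the local minimax error of the estimated eigenvalues is asymptotic to
\[
\frac{\pi^2}8\,\frac{\sqrt{p/n}}{\log n}.
\]

Table \ref{tab} evaluates the formulas at the three concentration ratios used in \cite{BP20}. For $c=1.07$ the rate for \eqref{refl} is almost $1/n$. For $c=10$ it is already slower than $n^{-1/2}$.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
$c$ & $1.07$ & $2$ & $10$\\
\hline
exponent $\omega(0)$ & $0.969$ & $0.766$ & $0.493$\\
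constant $C_\phi(H)$ & $1.196$ & $1.533$ & $2.679$\\
\hline
\end{tabular}
\caption{Values of the closed forms near the identity matrix for $I=[1/2,5]$.}\label{tab}
\end{table}

\section{Summary}

A normal sample whose size is proportional to its dimension reveals the resolvent trace of the population covariance matrix outside the set $D$, and essentially nothing else about the spectrum. Recovering the precision matrix spectrum is therefore a problem of analytic continuation, governed by the harmonic measure $\omega$. Its value at the origin is the optimal exponent for the functionals that the reflexive inverse would provide. Its normal derivative gives the exact minimax constant for the eigenvalues. Both statements hold at every limiting spectrum, and the estimators do not need to know that spectrum.

Some questions remain open. Theorem \ref{th1} does not cover the pairs of spectra that fall between its two conditions, and Theorem \ref{th2} determines the rate only up to a factor $n^{o(1)}$. We have assumed normality and a known interval $I$, although normality enters the upper bounds only through Lemma \ref{static}(i). The efficient computation of the estimators has not been studied here.

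\end{document}
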